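\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\usepackage[a4paper,margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1:}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title[A sharp threshold for null controllability]{A sharp Lipschitz threshold for null controllability of non-autonomous fractional neutral equations with additive noise and infinite delay}
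\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B05, 34K37, 34K40, 34K50, 60H20.}
\keywords{Non-autonomous, fractional derivative, neutral, null controllability, cost of control, atom.}

\begin{abstract}
We study the neutral stochastic system of Khatoon, Raheem and Afreen, of Caputo order $1/2<\gamma\le1$, with a square integrable control in the drift. Let $L<1$ be the Lipschitz constant of the neutral term in the supremum norm. If $L<1/2$, approaching a deterministic state within $\eps$ in mean square costs at least a multiple of $\log(1/\eps)$ as $\eps\to0$, unless the noise vanishes there at the final time. For additive noise that is nonzero at the final time, no deterministic state is reachable at $L=1/2$ either. The value $1/2$ is sharp: for every $L>1/2$, additive noise and surjective control operator, we construct a neutral term that makes the system exactly null controllable. It is uniformly continuous in time, and can be made independent of time if part of the initial history is suitably prescribed. The same threshold decides whether the solution of a scalar neutral equation driven by Brownian motion can have an atom.
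\end{abstract}
\maketitle

\section{\textbf{Introduction}}

Derivatives of non-integer order are a standard way of putting memory into an evolution equation. For operators that depend on time, the fundamental solution was constructed by El-Borai \cite{EB} in 2004.

A stochastic functional equation is neutral when the derivative acts on $x(t)-f(t,x_t)$, where $x_t$ is the past of the state. The usual theory asks that $f$ be a contraction in the supremum norm, with any constant $L<1$. Appleby et al.\ \cite{AAM} showed that solutions may cease to exist at $L=1$. Absolute continuity of the law is known for particular neutral terms, such as a multiple of the running maximum \cite{YZ}; see also \cite{BHM}.

Controllability asks whether an input can bring the state to a given target at a given time. For stochastic systems of integer order, Peng \cite{P} showed in 1994 that a linear system with square integrable controls reaches all random targets only if the control enters the diffusion with full rank. L\"u et al.\ \cite{LYZ} and Wang et al.\ \cite{WYYY} obtained positive results for drift controls with less integrability in time. For deterministic targets, Barbu and Tubaro \cite{BT} steered the state with high probability to a zero of the diffusion coefficient. In 2026, L\"u and Wang \cite{LW} characterized null controllability of finite-dimensional linear systems with constant coefficients and multiplicative noise. In the last two works, the uncontrolled noise vanishes at the target.

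For systems of fractional order, deterministic obstructions were found by L\"u and Zuazua \cite{LZ} in 2016 and by Chorfi et al.\ \cite{CEM} in 2026. Sufficient conditions for neutral stochastic systems are commonly derived by fixed point arguments, as in \cite{La}.

In particular, in 2024, Khatoon et al.\ \cite{KRA} considered the non-autonomous system
\begin{equation}\label{sys}
\left\{\begin{aligned}
&{}^CD^{\gamma}\big[x(t)-f(t,x_t)\big]+A(t)\big[x(t)-f(t,x_t)\big]\\
&\qquad=Bu(t)+g(t,x_t,x(t))+h(t,x(t))\frac{dw(t)}{dt},\quad t\in J=[0,\ell],\\
&x_0=\varphi,
\end{aligned}\right.
\end{equation}
in a Hilbert space $X$, where $x_t(s)=x(t+s)$ for $s\le0$. Their Theorem 3.2 asserts controllability when the control-to-state operator is invertible and the nonlinear terms are small.

We ask how much of this conclusion can hold once invertibility is not assumed. Invertibility itself fails whenever $w\ne0$ (Remark \ref{rem}), so we look at deterministic targets $a\in X$. Let $1/2<\gamma\le1$, let $g$ and $h$ be Lipschitz in the state, and let $f$ be uniformly continuous in $t$ and $L$-Lipschitz in the supremum norm. We prove the following.
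\begin{enumerate}
\item If $L<1/2$ and $h(\ell,a)\ne0$, then $E\|x(\ell)-a\|^2\le\eps^2$ forces the control energy to be at least $c\log(1/\eps)-C$. This holds for every $B$ and every history (Theorem \ref{low}).
\item If $L\le1/2$, the noise is additive and $h(\ell)\neq0$, then no deterministic state is reachable (Theorem \ref{end}).
\item If $1/2<L<1$, the noise is additive and $B$ is surjective, then for any bounded countable set $\Sigma\subset X$ there is an $f$ that makes every point of $\Sigma$ exactly reachable from every history (Theorem \ref{pos}). With nondegenerate additive noise in finite dimension, only countably many deterministic states are reachable from a given history (Proposition \ref{count}).
\end{enumerate}
Thus a small Lipschitz constant is an obstruction, while a contraction with constant above $1/2$ can remove all randomness from $x(\ell)$ although the noise is never switched off. We know of no earlier occurrence of this threshold or of such an example.

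The term $f$ in (3) is not claimed to have the H\"older continuity in $t$ required by \cite[(C3)]{KRA}. We also give a time-independent $f$, which does satisfy that assumption, and which works for histories with a prescribed segment.

The construction stores the position of a path in a sequence of signals that tends to zero. This idea was suggested by Aharoni's Lipschitz embedding into $c_0$ \cite{A}. We also use Whitney's extension method, in the manner of \cite{JLS,LS}, and the variational formula of \cite{BoD,BuD}.

Section 2 fixes the setting and gives the linear estimates. Section 3 proves the lower bounds and constructs the examples. Section 4 treats a heat equation and a scalar It\^o equation, for which we find the best bound on the density. Section 5 lists what is left open.

\section{\textbf{Preliminaries and Assumptions}}

Let $X\ne\{0\}$, $Y$, $U$ be real separable Hilbert spaces and let $B:U\to X$ be bounded and linear. Throughout,
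\[
\tfrac12<\gamma\le1,\qquad H=\gamma-\tfrac12,\qquad
I^\gamma\nu(t)=\frac1{\Gamma(\gamma)}\int_0^t(t-s)^{\gamma-1}\nu(s)\,ds.
\]
For $\gamma\le1/2$ the kernel is not square integrable, and the stochastic term is undefined even for a scalar equation with constant $h\neq0$.

The $Q$-Wiener process $w$ is the coordinate process on $\Omega=C(J,Y)$, with law $P$ and augmented natural filtration $(\Upsilon_t)$. Put $Y_0=Q^{1/2}Y$ with its usual norm, and let $L_2^0$ be the space of Hilbert--Schmidt operators from $Y_0$ to $X$. A \emph{control} is a predictable $U$-valued process with finite energy $\|u\|^2=E\int_J\|u(t)\|^2dt$. We write $|\cdot|_2$ for the norm of $L^2(\Omega)$, $\|\cdot\|_\infty$ for the supremum over $J$, and $\|x\|_*=(E\|x\|_\infty^2)^{1/2}$.

The phase space $\wp$ consists of the bounded uniformly continuous maps $(-\infty,0]\to X$, with the supremum norm. A \emph{path} is a continuous map $x:(-\infty,\ell]\to X$ with $x_0\in\wp$. The closed operators $A(t)$ have a common dense domain $\cD$ and satisfy, for some $0<\beta\le1$:
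\begin{itemize}
\item[(B1)] $\|(z+A(t))^{-1}\|\le C/(1+|z|)$ for $\operatorname{Re}z\ge0$;
\item[(B2)] $\|[A(t)-A(s)]A(r)^{-1}\|\le C|t-s|^\beta$ for $r,s,t\in J$.
\end{itemize}
A \emph{history} is a deterministic $\varphi\in\wp$ with $\varphi(0)\in\cD$. This includes the histories $A^{-1}(0)\phi$, $\phi\in\wp$, used in \cite{KRA}.

Let $\Psi(\cdot,s)$ be the inverse Laplace transform of $(z^\gamma+A(s))^{-1}$. Integration over a sectorial contour gives
\begin{equation}\label{psi}
\|\Psi(r,s)\|+r\|\partial_r\Psi(r,s)\|\le Cr^{\gamma-1},\qquad \|A(s)\Psi(r,s)\|\le C/r.
\end{equation}
Put $\Phi_1(t,s)=[A(s)-A(t)]\Psi(t-s,s)$, and let $\Phi=\sum_{k\ge1}\Phi_k$ be the sum of its Volterra iterates. Then $\|\Phi(t,s)\|\le C(t-s)^{\beta-1}$. The fundamental solution \cite{EB} is
\[
K(t,s)=\Psi(t-s,s)+\int_s^t\Psi(t-r,r)\Phi(r,s)\,dr\quad(s<t),\qquad K(t,s)=0\quad(s\ge t).
\]
(We have corrected the signs printed in \cite{KRA} in (B1) and in $\Phi_1$.) We set
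\[
\cK p(t)=\int_0^tK(t,s)p(s)\,ds,\qquad \cS G(t)=\int_0^tK(t,s)G(s)\,dw(s).
\]

\begin{definition}
A \emph{mild solution} of \eqref{sys} is a continuous adapted process with $x_0=\varphi$ and $\|x\|_*<\infty$ such that $y(t)=x(t)-f(t,x_t)$ satisfies
\begin{equation}\label{mild}
y=q+\cK b+\cS[h(\cdot,x)],\qquad b(t)=Bu(t)+g(t,x_t,x(t)),
\end{equation}
where $q=\varphi(0)-f(0,\varphi)-\cK[A(\cdot)\varphi(0)]$. A state $a\in X$ is \emph{reachable} from $\varphi$ if $x(\ell)=a$ almost surely for some control. The system is \emph{null controllable} if $0$ is reachable from every history.
\end{definition}

Equation \eqref{mild} is the formula of \cite{KRA} with the order of the double integrals exchanged. Our lower bounds use only that $q$ is deterministic and continuous, with $q(0)=\varphi(0)-f(0,\varphi)$. In our examples $f(0,\varphi)=0$.

We write $\tau_j=2^{-j}\ell$, $t_j=\ell-\tau_j$ and $I_j=[t_j,t_{j+1})$ for $j\ge0$.

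\begin{lemma}\label{ker}
Let $p\in L^2(J,X)$ and $p_j=\|p\|_{L^2(I_j)}$.
\begin{itemize}
\item[(i)] $\int_J\|K(t',s)-K(t,s)\|^2ds\le C|t'-t|^{2H}$. If $p$ vanishes outside an interval $I$, then $\|\cK p\|_\infty\le C|I|^H\|p\|_{L^2}$.
\item[(ii)] There is $C_0>0$ such that, for all $m$ and $t\in I_m$,
\[
\|\cK p(\ell)-\cK p(t)\|\le C_0\Big(\tau_m^H\sum_{j\le m}2^{-(m-j)/4}p_j+\sum_{j>m}\tau_j^Hp_j\Big).
\]
\item[(iii)] If $e\in\cD$ and $\nu\in L^2(J,\mathbb R)$, then $\cK[\nu e+(I^\gamma\nu)A(\cdot)e]=(I^\gamma\nu)e$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that, for $s<t<t'=t+d$,
\begin{equation}\label{K}
\|K(t,s)\|\le C(t-s)^{\gamma-1},\qquad \|K(t',s)-K(t,s)\|\le Cd^{\gamma-1/4}(t-s)^{-3/4}.
\end{equation}
The first bound is immediate. By \eqref{psi},
\[
\|\Psi(r+d,s)-\Psi(r,s)\|\le Cr^{\gamma-1}\min(1,d/r)\le Cd^{\gamma-1/4}r^{-3/4}.
\]
Hence the integral in $K$ changes by at most
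\[
Cd^{\gamma-1/4}\int_s^t(t-r)^{-3/4}(r-s)^{\beta-1}dr+C\int_t^{t'}(t'-r)^{\gamma-1}(r-s)^{\beta-1}dr.
\]
In the last integral $(r-s)^{\beta-1}\le\ell^\beta(r-t)^{-1/4}(t-s)^{-3/4}$, and \eqref{K} follows.

For (i), use the second bound of \eqref{K} for $s<t-d$ and the first elsewhere. The estimate of $\cK p$ is the Cauchy--Schwarz inequality.

For (ii), write $p=\sum p1_{I_j}$. Use (i) for $j\ge m-1$. For $j\le m-2$, use \eqref{K} with $d\le\tau_m$ and $t-s\ge\tau_j/4$.

For (iii), suppose first that the $A(t)$ are bounded. Regard $\Psi(t-s,s)$ and $\Phi_1(t,s)$ as Volterra operators. The definition of $\Psi$ gives $(1+I^\gamma A)\Psi=I^\gamma(1-\Phi_1)$. Since $\cK=\Psi(1-\Phi_1)^{-1}$, we get $\cK=(1+I^\gamma A)^{-1}I^\gamma$, which is (iii). In general, apply this to the Yosida approximations $kA(t)(k+A(t))^{-1}$. They satisfy (B1) and (B2) uniformly for $k\geq1$, and their kernels converge strongly under the uniform bounds above. Dominated convergence finishes the proof.
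\end{proof}

\begin{lemma}\label{conv}
Let $I=[s,s+\tau]\subset J$. Let $G$ be a predictable, piecewise continuous, $L_2^0$-valued process that vanishes before time $s$, and put $M=\sup_I\|G\|$. If $[\,\cdot\,]_I$ denotes the H\"older seminorm of order $H/2$ on $I$, then
\[
\big|[\cS G]_I\big|_2\le C\tau^{H/2}|M|_2,\qquad \big|\sup_I\|\cS G\|\big|_2\le C\tau^H|M|_2.
\]
\end{lemma}

\begin{proof}
Fix $k>2/H$. The Burkholder--Davis--Gundy inequality, Lemma \ref{ker}(i) and Kolmogorov's criterion give $E[\cS G]_I^k\le C\tau^{kH/2}EM^k$. We lower the exponent by Lenglart's truncation argument. Applying the last bound to $G1_{\{\|G\|\le r\}}$ gives
\[
P\big(\tau^{-H/2}[\cS G]_I>r\big)\le P(M>r)+Cr^{-k}E(M\wedge r)^k.
\]
Integration against $2r\,dr$ proves the first estimate. The second follows because $\cS G(s)=0$.
\end{proof}

For a predictable $Y_0$-valued process $v$, put $w^v=w+\int_0^\cdot v\,ds$. We use the following standard consequences of Girsanov's theorem \cite[Chapter 10]{DZ}.

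\begin{lemma}\label{gir}
If $\int_J\|v\|_{Y_0}^2dt<\infty$ almost surely, then the law of $w^v$ is absolutely continuous with respect to $P$. Moreover, $(\cS G)(w^v)=(\cS G)(w)+\cK[Gv]$ almost surely for deterministic piecewise continuous $G$. If $\int_J\|v\|_{Y_0}^2dt\le M$ for a constant $M$, then $E\xi(w^v)\le e^{M/2}|\xi|_2$ for every random variable $\xi\ge0$.
\end{lemma}

\begin{lemma}[\cite{BoD,BuD}]\label{var}
For every bounded Borel function $\xi$ on $\Omega$,
\[
-\log Ee^{-\xi}=\inf_vE\Big[\frac12\int_J\|v\|_{Y_0}^2dt+\xi(w^v)\Big],
\]
where $v$ runs over the $(\Upsilon_t)$-predictable $Y_0$-valued processes of finite energy.
\end{lemma}

\section{\textbf{Main Result}}

The following assumptions are in force in this section.
\begin{itemize}
\item[(H1)] There are $0\le L<1$ and a nondecreasing function $\omega$ with $\omega(0)=\omega(0+)=0$ such that $f:J\times\wp\to X$ satisfies
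\[
\|f(t,\psi)-f(t',\psi')\|\le\omega(|t-t'|)+L\|\psi-\psi'\|_\wp.
\]
\item[(H2)] The maps $g:J\times\wp\times X\to X$ and $h:J\times X\to L_2^0$ are continuous, and are Lipschitz in the state variables uniformly in $t$.
\end{itemize}
Condition (C3)(i) of \cite{KRA} with $L_f<1$ gives (H1) with $L=\sqrt{L_f}$. The noise is \emph{additive} if $h(t,x)=h(t)$.

\begin{lemma}\label{path}
For each $y\in C(J,X)$ with $y(0)=\varphi(0)-f(0,\varphi)$, there is a unique path $x=\cN y$ with $x_0=\varphi$ and $x(t)-f(t,x_t)=y(t)$ on $J$. If $x'=\cN y'$ and $\Delta=y'-y$, then:
\begin{itemize}
\item[(i)] $\sup_{s\le t}\|x'(s)-x(s)\|\le(1-L)^{-1}\sup_{0\le s\le t}\|\Delta(s)\|$;
\item[(ii)] $\|x'(\ell)-x(\ell)\|\ge\|\Delta(\ell)\|-\frac L{1-L}\|\Delta\|_\infty$;
\item[(iii)] if $L\le1/2$ and $\|\Delta(t)\|<\|\Delta(\ell)\|$ for all $t<\ell$, then $x'(\ell)\ne x(\ell)$.
\end{itemize}
\end{lemma}

\begin{proof}
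The contraction principle gives existence, uniqueness and (i). Then (H1) gives (ii).

Suppose that $x'(\ell)=x(\ell)$ in (iii). Then $\|x'-x\|$ attains its maximum at some $t<\ell$. By (H1) and (i),
\[
\|\Delta(\ell)\|\le L\|x'(t)-x(t)\|\le\max_{0\le s\le t}\|\Delta(s)\|<\|\Delta(\ell)\|,
\]
which is impossible.
\end{proof}

Write $\osc(x,\tau)=\sup\{\|x(t)-x(s)\|:s,t\in J,\ |t-s|\le\tau\}$.

\begin{lemma}\label{exist}
Every control gives a unique mild solution, and
\[
\|x\|_*\le C(1+\|u\|),\qquad |\osc(x,\tau)|_2\le C(1+\|u\|)\tau^{H/2}+\delta(\tau).
\]
Here $C$ and $\delta$ do not depend on $u$, and $\delta(0+)=0$.
\end{lemma}

\begin{proof}
Substitute $x=\cN y$ in \eqref{mild}. Consider processes on $[0,s+\tau]$ that agree on $[0,s]$. On these, by Lemmas \ref{ker}, \ref{conv} and \ref{path}, the right side is Lipschitz for $\|\cdot\|_*$ with constant $C\tau^H$. Finitely many applications of the contraction principle give the solution and the first bound.

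Lemmas \ref{ker} and \ref{conv} now give $|\osc(y,\tau)|_2\le\osc(q,\tau)+C(1+\|u\|)\tau^{H/2}$. If $\omega_\varphi$ is the modulus of continuity of $\varphi$, then
\[
\osc(x,\tau)\le\osc(y,\tau)+\omega(\tau)+L\big(\osc(x,\tau)+\omega_\varphi(\tau)\big).
\]
Since $L<1$, the second bound follows.
\end{proof}

\begin{theorem}\label{low}
Let $L<1/2$, let $\varphi$ be a history, and let $a\in X$ satisfy $h(\ell,a)\ne0$. There are $c,C>0$ such that, for every $0<\eps<1$ and every control,
\[
E\|x(\ell)-a\|^2\le\eps^2\quad\Longrightarrow\quad E\int_0^\ell\|u(t)\|^2dt\ge c\log\frac1\eps-C.
\]
In particular, $a$ is not reachable from $\varphi$.
\end{theorem}

\begin{proof}
Put $\mathcal E=1+\|u\|$, $h_*=h(\ell,a)$ and $b_j=(E\int_{I_j}\|b\|^2dt)^{1/2}$. By Lemma \ref{exist}, $\sum b_j^2\le C\mathcal E^2$.

\step1 We isolate the noise after time $t_n$. Write $y=y^n+\cS[h_*1_{[t_n,\ell]}]+r^n$, where $y^n$ is $\Upsilon_{t_n}$-measurable and
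\[
r^n=\cK[b1_{[t_n,\ell]}]+\cS[(h(\cdot,x)-h_*)1_{[t_n,\ell]}].
\]
For $s\ge t_n$ we have $\|x(s)-a\|\le\osc(x,\tau_n)+\|x(\ell)-a\|$. Apply Lemma \ref{ker}(i) to each $b1_{I_j}$, and Lemmas \ref{conv} and \ref{exist} to the stochastic term. This gives
\begin{equation}\label{rn}
\|r^n\|_*\le C\tau_n^H\Big(\sum_{j\ge n}2^{-(j-n)H}b_j+\eps+\mathcal E\tau_n^{H/2}+\delta_n\Big),
\end{equation}
where $\delta_n\to0$ does not depend on $u$ or $\eps$.

\step2 We shift the noise. Choose $e_0\in Y_0$ with $\|h_*e_0\|=1$. Given $\eta>0$, choose a unit vector $e\in\cD$ with $\|e-h_*e_0\|\le\eta$. Let $\nu=\tau_n^{-1/2}1_{[t_n,\ell]}$ and $w'=w^{\nu e_0}$. The energy of this shift does not depend on $n$, and $y^n(w')=y^n(w)$ almost surely. By Lemmas \ref{gir} and \ref{ker}(iii),
\begin{gather*}
y(w')-y(w)=(I^\gamma\nu)e+R,\\
R=\cK[\nu(h_*e_0-e)-(I^\gamma\nu)A(\cdot)e]+r^n(w')-r^n(w).
\end{gather*}
The first term of $R$ is bounded by $C\tau_n^H(\eta+C_e\tau_n^\gamma)$, where $C_e=\sup_t\|A(t)e\|$.

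The function $I^\gamma\nu$ is nondecreasing, and $I^\gamma\nu(\ell)=\tau_n^H/\Gamma(\gamma+1)\ge\tau_n^H$. So Lemma \ref{path}(ii) gives
\[
\|x(\ell,w')-x(\ell,w)\|\ge(1-2L)\tau_n^H-2\|R\|_\infty.
\]
By Lemma \ref{gir}, the left side has expectation at most $C\eps$, and $E\|r^n(w')\|_\infty\le C\|r^n\|_*$. Together with \eqref{rn}, this yields
\[
1-2L\le C\Big(\eta+C_e\tau_n^\gamma+\delta_n+\eps\tau_n^{-H}+\mathcal E\tau_n^{H/2}+\sum_{j\ge n}2^{-(j-n)H}b_j\Big),
\]
with $C$ independent of $\eta$, $n$, $\eps$ and $u$.

\step3 We sum over the scales. Fix $\eta$, and then $n_0$, so that the first three terms contribute at most $(1-2L)/2$ for $n\ge n_0$. Let $N$ be the largest integer with $(2^{-N}\ell)^H\ge\eps$. After enlarging the constant $C$ of the theorem, we may assume $N\ge n_0$.

Take the Euclidean norm over $n_0\le n\le N$. The fourth and fifth terms are geometric sequences, and Young's convolution inequality applies to the sixth. We get $(1-2L)\sqrt{N-n_0+1}\le C\mathcal E$. Since $N\ge\log(1/\eps)/(H\log2)-C$, the theorem follows.
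\end{proof}

\begin{remark}\label{rem}
(a) The logarithm cannot be improved. Let $X=U=Y=\mathbb R$, $Q=B=h=1$ and $f=g=\varphi=0$. Put
\[
k(s)=K(\ell,s),\qquad V(s)=\eps^2+\int_s^\ell k(r)^2dr,\qquad u(t)=-k(t)\int_0^t\frac{k(s)}{V(s)}\,dw(s).
\]
Then $x(\ell)=\eps^2\int_J(k/V)\,dw$. Hence $Ex(\ell)^2\le\eps^2$, while $\|u\|^2\le\log(V(0)/\eps^2)$.

(b) If $Q\ne0$, the operator $u\mapsto\cK[Bu](\ell)$ is never onto $L^2(\Omega,\Upsilon_\ell;X)$. Otherwise $0$ would be reachable with $f=g=0$ and a constant $h\neq0$. So the invertibility assumption \cite[(C2)]{KRA} cannot hold in this setting. This is a version of Peng's obstruction \cite{P}.
\end{remark}

At $L=1/2$ the margin $1-2L$ disappears. We replace the fixed shift by one that responds to the control at every scale.

\begin{theorem}\label{end}
Let $L\le1/2$, and let the noise be additive with $h(\ell)\ne0$. Then no $a\in X$ is reachable from any history.
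\end{theorem}

\begin{proof}
Suppose that $x(\ell)=a$ almost surely. Take a version of $b$ that is predictable for the uncompleted filtration, so that $b(t)$ is a function of $w|_{[0,t]}$. Put $b^n(t)=b(t)$ if $t\ge t_n$ and $\int_{t_n}^t\|b\|^2ds\le1$, and $b^n(t)=0$ otherwise. Then $\|b^n\|_{L^2(J)}\le1$ for every $w$.

Let $\Omega_n$ be the event on which \eqref{mild} holds, $x(\ell)=a$, $b\in L^2(J,X)$ and $\int_{t_n}^\ell\|b\|^2ds\le1$. We have $P(\Omega_n)\to1$.

Put $\Lambda=20C_0$ and let $\eta>0$, to be fixed in Step 2. Choose $e_0\in Y_0$ with $\|h(\ell)e_0\|=1$, and a unit vector $e\in\cD$ with $\|e-h(\ell)e_0\|\le\eta$.

\step1 We define a predictable process $\nu$ and the shift $w'=w^{\nu e_0}$ by
\begin{align*}
\nu&=\sum_{j>n}c_j\tau_j^{-1/2}1_{(t_j,\ell)},\\
p&=b^n(w')-b^n(w)+\nu\,(h(\cdot)e_0-e)-(I^\gamma\nu)A(\cdot)e,\\
c_{m+1}&=2^{-m}+\Lambda\sum_{j\le m}2^{-(m-j)/4}p_j\qquad(m\ge n),
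\end{align*}
where $p_j=\|p\|_{L^2(I_j)}$. This is an explicit recursion. The numbers $c_j$ with $j\le m$ determine $\nu$, $w'$ and $p$ up to time $t_{m+1}$, and these determine $c_{m+1}$.

\step2 We bound the energy of the shift. We have $\|\nu\|_{L^2(I_m)}\le\sum_{n<j\le m}2^{-(m-j)/2}c_j$. Two applications of Young's inequality give an absolute constant $C_1$ such that
\[
\|\nu\|_{L^2(0,t_m)}\le C_1\big(1+\Lambda\|p\|_{L^2(0,t_m)}\big)\quad\text{for all }m.
\]
As $\nu$ is nondecreasing on $[0,\ell)$ and vanishes before $t_n$, we have $I^\gamma\nu\le C\tau_n^\gamma\nu$ there. Hence, for all $n$ beyond a deterministic bound,
\[
\|p\|_{L^2(0,t_m)}\le2+2\eta\|\nu\|_{L^2(0,t_m)}.
\]
Take $\eta=1/(4C_1\Lambda)$. Then $\|\nu\|_{L^2(J)}\le2C_1(1+2\Lambda)$ for every $w$ and all large $n$. In particular, $w'$ extends continuously to $\ell$ and $p\in L^2(J,X)$.

By Lemma \ref{gir}, $P(w'\notin\Omega_n)\le CP(\Omega\setminus\Omega_n)^{1/2}\to0$. We can therefore fix $n$ and $w$ such that $w,w'\in\Omega_n$ and $(\cS h)(w')=(\cS h)(w)+\cK[\nu he_0]$. By Lemma \ref{ker}(iii),
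\[
\Delta:=y(w')-y(w)=(I^\gamma\nu)e+\cK p.
\]

\step3 We show that $\|\Delta\|$ has a strict maximum at $\ell$. Let $t\in I_m$ with $m\ge n$, and put $\mu(t)=I^\gamma\nu(\ell)-I^\gamma\nu(t)$. Each summand of $\nu$ has a nondecreasing fractional integral. Therefore $\mu(t)>0$ and
\[
\mu(t)\ge\sum_{j>m}c_j\tau_j^H\ge\frac\Lambda2\Big(\tau_m^H\sum_{j\le m}2^{-(m-j)/4}p_j+\sum_{j>m}\tau_j^Hp_j\Big).
\]
By Lemma \ref{ker}(ii), $\|\Delta(\ell)-\Delta(t)-\mu(t)e\|\le\mu(t)/10$. Since $\Delta=0$ on $[0,t_n]$, the case $t=t_n$ gives $\|\Delta(\ell)-\mu_0e\|\le\mu_0/10$, where $\mu_0=\mu(t_n)\ge\mu(t)$. Thus $\Delta(\ell)\ne0$, and
\begin{align*}
\|\Delta(\ell)\|^2-\|\Delta(t)\|^2
&=2\langle\Delta(\ell),\Delta(\ell)-\Delta(t)\rangle-\|\Delta(\ell)-\Delta(t)\|^2\\
&\ge1.58\,\mu_0\mu(t)-1.21\,\mu(t)^2>0.
\end{align*}
Lemma \ref{path}(iii) gives $x(\ell,w')\ne x(\ell,w)$. Both equal $a$, a contradiction.
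\end{proof}

We turn to the examples. On a short interval where $f(t,x_t)=\frac12x(t)-c$, we have $x=2(y-c)$. If $c$ is close to $y$, then $x$ is small there, and yet $y=c+x/2$ can later be read from the past of $x$ with Lipschitz constant $1/2$. We repeat such measurements as $t\uparrow\ell$, and let $f$ subtract the latest one. A logarithmic cutoff allows us to switch between formulas at almost no cost in the Lipschitz constant.

\begin{lemma}\label{cut}
For $\theta,r>0$ there is a map $T=T_{\theta,r}:X\to X$ with $\|T\|\le re^{1/\theta}$, with $T(v)=v$ for $\|v\|\le r$, and with the following property. For all numbers $\chi_i\ge0$ with $\sum_{i\le N}\chi_i\le1$, the map
\[
(v_0,\dots,v_N)\mapsto v_0+\sum_{i=1}^N\chi_iT(v_i-v_0)
\]
is $(1+2\theta)$-Lipschitz for the norm $\max_i\|v_i\|$.
\end{lemma}

\begin{proof}
Put $T(v)=k(\|v\|)v$, where $k(s)=\min\{1,(1-\theta\log(s/r))_+\}$ and $k(0)=1$. If $0<\|v'\|\le\|v\|$, then
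\[
\big\|T(v)-T(v')-k(\|v\|)(v-v')\big\|\le\theta\|v'\|\log\frac{\|v\|}{\|v'\|}\le\theta\|v-v'\|.
\]
The left side vanishes if $v'=0$. So an increment of the given map is a convex combination of the increments of $v_0,\dots,v_N$, up to an error of at most $2\theta$ times the largest of their norms.
\end{proof}

\begin{proposition}\label{build}
Let $0<\lambda\le1/2$ and $\lambda<L<1$, and let $\cC\subset C(J,X)$ be compact. There is a bounded $f^0$ that satisfies (H1) with constant $L$, vanishes for $t\le\ell/2$, and has the following property. If $x$ is a path, $y\in\cC$, and $x(t)-f^0(t,x_t)=y(t)$ on $[\ell/2,\ell]$, then
\[
x(\ell)=\frac{1-2\lambda}{1-\lambda}\,y(\ell).
\]
\end{proposition}

\begin{proof}
Put $\rho=\lambda/(1-\lambda)\le1$. Choose $\theta_n>0$ with $\lambda\prod_{n\ge1}(1+3\theta_n)\le L$, and put $R_n=e^{1/\theta_n}$.

\step1 We choose the centres and the times. Let $S$ be the closed convex hull of $0$ and all values of all $y\in\cC$. It is compact. Choose $r_n>0$ such that $\sum R_nr_n<\infty$ and $S$ lies in the ball of radius $r_1$ about $0$.

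For each $n$, choose finitely many points $c_{n,i}\in S$ and Lipschitz functions $\chi_{n,i}\ge0$ on $X$ such that $\sum_i\chi_{n,i}\le1$ on $X$ and
\begin{equation}\label{pu}
\sum_i\chi_{n,i}(m)=1,\qquad \chi_{n,i}(m)>0\ \Rightarrow\ \|m-c_{n,i}\|\le r_n\qquad(m\in S).
\end{equation}
For $n=1$, take the single point $0$ and the constant function $1$. For $n\ge2$, take an $r_n/2$-net of $S$, and divide the functions $(r_n-\|m-c_{n,i}\|)_+$ by the larger of their sum and $r_n/2$.

Let $\Lambda_n$ be the sum of the Lipschitz constants of the $\chi_{n,i}$. Choose $0<\eps_n\le r_n$ with $\Lambda_nR_n\eps_n\le\theta_n$. Since $\Lambda_1=0$, we may take $\eps_1=r_1$. By equicontinuity there are times $\ell/2\le s_1<s_2<\cdots$ tending to $\ell$ such that
\begin{equation}\label{diam}
\operatorname{diam}y([s_n,\ell])\le\eps_{n+1}\qquad(y\in\cC).
\end{equation}

Choose Lipschitz functions $\alpha_{n,i}:J\to[0,1]$ with disjoint supports in the first half of $(s_n,s_{n+1})$, such that $\alpha_{n,i}=1$ on an interval $J_{n,i}$ of positive length. Let $\sigma_n$ be $0$ up to the midpoint of $[s_n,s_{n+1}]$, equal to $1$ from $s_{n+1}$ on, and affine in between.

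\step2 We define $f^0$. Let $\pi$ be the metric projection onto the closed ball of radius $4r_1$ about $0$. It is $1$-Lipschitz. As functions of $(t,\psi)\in J\times\wp$, put $m_0=0$ and
\begin{align*}
z_{n,i}&=2\lambda c_{n,i}+\frac{1-\lambda}{|J_{n,i}|}\int_{J_{n,i}}\pi\big(\psi((s-t)\wedge0)\big)\,ds,\\
m_n&=m_{n-1}+\sum_i\chi_{n,i}(m_{n-1})\,T_{\theta_n,\eps_n}(z_{n,i}-m_{n-1}),\\
f^0&=\sum_{n\ge1}\Big[\sum_i\alpha_{n,i}(t)\,T_{\theta_n,3r_n}\big(\lambda(\psi(0)-2c_{n,i})+\rho m_{n-1}\big)-\rho\sigma_n(t)(m_n-m_{n-1})\Big].
\end{align*}
The $n$th term has norm at most $4R_nr_n$. So the series converges uniformly and $f^0$ is bounded. It vanishes for $t\le\ell/2$.

\step3 We verify (H1). A change of $t$ translates the bounded integrand in $z_{n,i}$. Hence $z_{n,i}$ is Lipschitz in $t$, uniformly in $\psi$, and so is each term of the series. Uniform convergence provides the modulus $\omega$.

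In the variable $\psi$, each $z_{n,i}$ is $(1-\lambda)$-Lipschitz. When the weights $\chi_{n,i}(m_{n-1})$ are frozen, Lemma \ref{cut} applies to $m_n$. Varying the weights adds at most $\Lambda_nR_n\eps_n\le\theta_n$ times the increment of $m_{n-1}$. By induction,
\[
\operatorname{Lip}_\psi(m_n)\le(1-\lambda)\prod_{k\le n}(1+3\theta_k).
\]

For $t\in[s_n,s_{n+1}]$ the series telescopes. Either $f^0(t,\cdot)$ is a fixed convex combination of $-\rho m_{n-1}$ and $-\rho m_n$, or, for one index $i$,
\begin{equation}\label{form}
f^0=v_0+\alpha_{n,i}(t)\,T_{\theta_n,3r_n}(v_1-v_0),\qquad v_0=-\rho m_{n-1},\quad v_1=\lambda(\psi(0)-2c_{n,i}).
\end{equation}
Also $f^0(\ell,\cdot)=-\rho\lim m_n$. Since $\rho(1-\lambda)=\lambda$, Lemma \ref{cut} shows in every case that $f^0(t,\cdot)$ is $L$-Lipschitz.

\step4 We compute $x(\ell)$. Let $x$ and $y$ be as in the statement. The value $m_n(t,x_t)$ is constant once $t$ has passed all the intervals $J_{n,i}$, and only this value enters $f^0(t,x_t)$. Denote it by $m_n$, and use the same convention for $z_{n,i}$. We claim that
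\begin{equation}\label{ind}
m_{n-1}\in S,\qquad \|m_{n-1}-y(t)\|\le\eps_n\quad(s_n\le t\le\ell).
\end{equation}
This holds for $n=1$, because $\eps_1=r_1$.

Assume \eqref{ind} for some $n$. Let $\chi_{n,i}(m_{n-1})>0$, $c=c_{n,i}$ and $t\in J_{n,i}$. By \eqref{form}, $x(t)$ is the fixed point of the contraction
\[
\xi\mapsto y(t)-\rho m_{n-1}+T_{\theta_n,3r_n}\big(\lambda(\xi-2c)+\rho m_{n-1}\big).
\]
At $\xi=(y(t)-2\lambda c)/(1-\lambda)$, the argument of $T$ equals $\rho(y(t)-c)+\rho(m_{n-1}-c)$. Its norm is at most $3r_n$ by \eqref{pu} and \eqref{ind}. So $T$ acts as the identity, and this $\xi$ is the fixed point. Therefore
\[
2\lambda c+(1-\lambda)x(t)=y(t),\qquad \|x(t)\|\le4r_1.
\]

It follows that $z_{n,i}$ is the mean of $y$ over $J_{n,i}$, and so $\|z_{n,i}-m_{n-1}\|\le\eps_n$. Hence $m_n=\sum_i\chi_{n,i}(m_{n-1})z_{n,i}$, which lies in the closed convex hull of $y([s_n,\ell])$. By \eqref{diam}, the claim holds for $n+1$.

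Thus $m_n\to y(\ell)$, and $x(\ell)=y(\ell)+f^0(\ell,x_\ell)=(1-\rho)y(\ell)$.
\end{proof}

The next lemma removes the dependence on time. A cusp in the history serves as a clock.

\begin{lemma}\label{clock}
Let $f$ be bounded and satisfy (H1) with constant $L'$, and let $L>L'$. There are a bounded $L$-Lipschitz map $\hat f:\wp\to X$ and a history $\varphi^*$, vanishing on $[-2\ell,0]$, such that
\[
\hat f(x_t)=f(t,x_t)\qquad(t\in J)
\]
for every path $x$ that agrees with $\varphi^*$ on $[-3\ell,-\ell]$.
\end{lemma}

\begin{proof}
Enlarge $\omega$ so that it is continuous and strictly increasing on $[0,\ell]$. Regard $f_t=f(t,\cdot)$ as a point of the space of bounded maps $\wp\to X$ with the uniform norm. Put $\zeta(s)=\omega((-2\ell-s)_+\wedge\ell)$, and let $\zeta^t$ be the restriction of $\zeta(t+\cdot)$ to $[-3\ell,-2\ell]$. For $t'<t$ in $J$, evaluation at $-2\ell-t$ gives
\begin{equation}\label{sep}
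\|\zeta^t-\zeta^{t'}\|\ge\omega(t-t')\ge\|f_t-f_{t'}\|.
\end{equation}
We extend $\zeta^t\mapsto f_t$ to a Lipschitz map $G$ from $C([-3\ell,-2\ell],\mathbb R)$ into the convex hull of the $f_t$.

Let $d(p)$ be the distance from $p$ to the compact curve $\{\zeta^t:t\in J\}$, attained at a time $t(p)$. For $k\in\mathbb Z$, cut $J$ into consecutive closed intervals $J'_{k,i}$ of length $\omega^{-1}(2^{k+3}\wedge\omega(\ell))$, the last one possibly shorter. Pick $t_{k,i}\in J'_{k,i}$, and define the $1$-Lipschitz weights
\[
W_{k,i}(p)=\Big(\min\big\{2^{k+2}-\dist(p,\{\zeta^t:t\in J'_{k,i}\}),\ d(p)-2^{k-1}\big\}\Big)_+.
\]
For $d(p)>0$ they have three properties.
\begin{itemize}
\item At most six are nonzero. Indeed, $W_{k,i}(p)>0$ forces $2^{k-1}<d(p)<2^{k+2}$. For fixed $k$, \eqref{sep} leaves at most two adjacent indices $i$.
\item Their sum is at least $d(p)/4$. To see this, take $2^k\le d(p)<2^{k+1}$ and $t(p)\in J'_{k,i}$.
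\item If $W_{k,i}(p)>0$, then $\|f_{t_{k,i}}-f_{t(p)}\|\le2^{k+3}+2^{k+2}+d(p)\le25d(p)$, by \eqref{sep}.
\end{itemize}

Put $G(p)=\sum W_{k,i}(p)f_{t_{k,i}}/\sum W_{k,i}(p)$ if $d(p)>0$, and $G(\zeta^t)=f_t$. Then
\[
\|G(p)-f_{t(p)}\|\le25d(p),\qquad \|f_{t(p)}-f_{t(p')}\|\le d(p)+d(p')+\|p-p'\|.
\]
Let $d(p')\le d(p)$. If $\|p-p'\|\ge d(p)/2$, these bounds give $\|G(p)-G(p')\|\le C\|p-p'\|$. Otherwise the normalized weights at $p$ and $p'$ differ in total by at most $C\|p-p'\|/d(p)$, and every $f_{t_{k,i}}$ involved is within $Cd(p)$ of $f_{t(p)}$. The same estimate follows, so $G$ is $C$-Lipschitz.

Take a unit vector $e\in\cD$ and $\Lambda\ge C/(L-L')$. Define
\[
\varphi^*=\Lambda\zeta e,\qquad \hat f(\psi)=G\big(\Lambda^{-1}\langle\psi,e\rangle|_{[-3\ell,-2\ell]}\big)(\psi).
\]
Every value of $G$ is an $L'$-Lipschitz map, so $\hat f$ is $(L'+C/\Lambda)$-Lipschitz. For a path as in the statement and $\psi=x_t$, the argument of $G$ is $\zeta^t$.
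\end{proof}

It remains to keep the stochastic convolution in a compact set, at finite energy.

\begin{lemma}\label{conf}
Let the noise be additive and put $Z=\cS h$. Let $\cC\subset C(J,X)$ be closed and convex with $P(Z\in\cC)>0$. Then $Z+\cK[hv]\in\cC$ almost surely for some predictable $Y_0$-valued process $v$ of finite energy.
\end{lemma}

\begin{proof}
Apply Lemmas \ref{var} and \ref{gir} with $\xi=2^k1_{\{Z\notin\cC\}}$. We obtain $v_k$ such that
\[
\tfrac12\|v_k\|^2+2^kP(Z+\cK[hv_k]\notin\cC)\le1-\log P(Z\in\cC).
\]
By the Borel--Cantelli lemma, almost surely $Z+\cK[hv_k]\in\cC$ for all large $k$.

By weak compactness and Mazur's lemma, there are finite convex combinations $\bar v_k$ of $\{v_j:j\ge k\}$ that converge in the energy norm to some $v$. By convexity, almost surely $Z+\cK[h\bar v_k]\in\cC$ for all large $k$. Along a subsequence, these functions converge uniformly to $Z+\cK[hv]$ almost surely, by Lemma \ref{ker}(i). Since $\cC$ is closed, the lemma follows.
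\end{proof}

\begin{theorem}\label{pos}
Let $g$ and $h$ satisfy (H2), let the noise be additive, and let $B$ be surjective. Let $1/2<L<1$, and let $\Sigma\subset X$ be bounded and countable.
\begin{itemize}
\item[(a)] There is a bounded $f$, satisfying (H1) with constant $L$, for which every point of $\Sigma$ is reachable from every history. For $\Sigma=\{0\}$, the system \eqref{sys} is null controllable.
\item[(b)] There are a bounded, time-independent, $L$-Lipschitz $f$ and a history $\varphi^*$ such that every point of $\Sigma$ is reachable from every history that agrees with $\varphi^*$ on $[-3\ell,-\ell]$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) follows from (a), applied with a smaller constant, and Lemma \ref{clock}. We prove (a).

\step1 The law of $Z=\cS h$ on $C(J,X)$ is tight, and closed convex hulls of compact sets are compact. So there is a compact convex set $\cC$ with $P(Z\in\cC)>0$. Take $v$ from Lemma \ref{conf}. Put $\tilde Z=Z+\cK[hv]$ and $r=\max_{y\in\cC}\|y\|_\infty$.

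\step2 Choose $L'>1/2$ and $\theta>0$ with $\theta+(1+\theta)L'\le L$. Let $f^0$ be given by Proposition \ref{build} for $\cC$, $L'$ and $\lambda=1/2$. Write $\Sigma=\{a_1,a_2,\dots\}$, with repetitions if needed, and fix a unit vector $e\in\cD$.

For large $R$ there is a bounded $\theta$-Lipschitz map $\Theta:X\to X$ with $\Theta(\xi)=a_k$ whenever $|\langle\xi,e\rangle-kR|\le r$. It is obtained by linear interpolation in $\langle\xi,e\rangle$. Let $\sigma:J\to[0,1]$ be Lipschitz, with $\sigma=0$ on $[0,\ell/4]$ and $\sigma=1$ on $[\ell/2,\ell]$. Define
\begin{gather*}
M(t,\psi)=\frac8\ell\int_{\ell/8}^{\ell/4}\Theta\big(\psi((s-t)\wedge0)\big)\,ds,\\
f(t,\psi)=\sigma(t)M(t,\psi)+f^0\big(t,\psi-M(t,\psi)\big).
\end{gather*}
The map $M$ is bounded, $\theta$-Lipschitz in $\psi$, and uniformly Lipschitz in $t$. Hence $f$ is bounded, satisfies (H1) with constant $L$, and vanishes for $t\le\ell/4$.

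\step3 Fix a history $\varphi$ and an index $k$. Let $z$ be the continuous piecewise affine function with $z(0)=\varphi(0)$, $z=kRe$ on $[\ell/8,\ell/4]$ and $z=0$ on $[\ell/2,\ell]$. Its Caputo derivative is bounded and takes values in $\operatorname{span}\{\varphi(0),e\}\subset\cD$. By Lemma \ref{ker}(iii),
\[
z=q+\cK[{}^CD^\gamma z+A(\cdot)z].
\]
Put $x=\cN(z+\tilde Z)$. This process is bounded, continuous and adapted. With a bounded right inverse $B^+$ of $B$, define
\[
u(t)=B^+\big[{}^CD^\gamma z(t)+A(t)z(t)+h(t)v(t)-g(t,x_t,x(t))\big].
\]
Then $u$ is a control, and $x$ satisfies \eqref{mild}.

\step4 On $[\ell/8,\ell/4]$ we have $x=kRe+\tilde Z$. So $M(t,x_t)=a_k$ for $t\ge\ell/4$. The path $\bar x=x-a_k$ therefore satisfies $\bar x(t)-f^0(t,\bar x_t)=\tilde Z(t)$ on $[\ell/2,\ell]$. Since $\tilde Z\in\cC$ almost surely, Proposition \ref{build} gives $x(\ell)=a_k$ almost surely.
\end{proof}

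Countability cannot be dropped from Theorem \ref{pos}.

\begin{proposition}\label{count}
Let $\dim X<\infty$, and let the noise be additive with $h(t):Y_0\to X$ onto for all $t$. For any $L<1$, at most countably many $a\in X$ are reachable from a given history.
\end{proposition}

\begin{proof}
For any control, $b=hv$ with $v=h^*(hh^*)^{-1}b$ of finite energy. By Lemma \ref{gir}, $x(\ell)=\xi(w^v)$, where $\xi=\cN(q+\cS h)(\ell)$ does not depend on the control. If $x(\ell)=a$ almost surely, absolute continuity gives $P(\xi=a)>0$. This happens for at most countably many $a$.
\end{proof}

\section{\textbf{Application}}

Consider the heat equation of \cite[Section 4]{KRA}, with a general neutral term and additive noise. Writing $y(t)=x(t)-f(t,x_t)$, it reads
\begin{equation}\label{heat}
\left\{\begin{aligned}
&{}^CD_t^\gamma y=\kappa(\xi,t)\,\partial_\xi^2y+\alpha u+g(t,x_t,x(t))+h(t)\frac{dw}{dt},\quad 0<\xi<\pi,\ t\in J,\\
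&y|_{\xi=0}=y|_{\xi=\pi}=0,\qquad x_0=\varphi.
\end{aligned}\right.
\end{equation}
Here $\alpha\ne0$, and $\kappa$ is positive and continuous on $[0,\pi]\times J$ and uniformly H\"older continuous in $t$.

Take $X=U=L^2(0,\pi)$, $\cD=H^2(0,\pi)\cap H^1_0(0,\pi)$, $A(t)=-\kappa(\cdot,t)\partial_\xi^2$ and $B=\alpha I$. The operators $A(t)$ are self-adjoint and uniformly positive for the uniformly equivalent inner products with weights $1/\kappa(\cdot,t)$. This gives (B1). The operator in (B2) is multiplication by $(\kappa(\cdot,t)-\kappa(\cdot,s))/\kappa(\cdot,r)$, so (B2) holds as well. Theorems \ref{end} and \ref{pos} give the following.

\begin{corollary}
Let $1/2<\gamma\le1$ and $0\le L<1$, and assume (H2) and $h(\ell)\ne0$. There is an $f$ satisfying (H1) with constant $L$ for which \eqref{heat} is null controllable if and only if $L>1/2$.
\end{corollary}

The threshold is also visible without a control. Let $w$ be a real standard Brownian motion, let $f:\wp\to\mathbb R$ be time-independent and $L$-Lipschitz, and consider
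\begin{equation}\label{ito}
d\big[x(t)-f(x_t)\big]=dw(t),\qquad x_0=\varphi.
\end{equation}
Lemma \ref{path}, Proposition \ref{build} and Lemma \ref{clock} do not involve the operators $A(t)$, so they apply with $X=\cD=\mathbb R$.

\begin{corollary}
Fix $\ell>0$, and let $x$ solve \eqref{ito}.
\begin{itemize}
\item[(i)] If $L<1/2$, then $x(\ell)$ has a density bounded by
\[
\frac{1-L}{(1-2L)\sqrt{2\pi\ell}}.
\]
No smaller constant is valid for all $f$ and $\varphi$.
\item[(ii)] If $L=1/2$, the law of $x(\ell)$ has no atoms.
\item[(iii)] If $1/2<L<1$ and $\delta>0$, there are $f$ and $\varphi$ with $P(x(\ell)=0)\ge1-\delta$.
\end{itemize}
\end{corollary}

\begin{proof}
Condition on the bridge $w(t)-tw(\ell)/\ell$, which is independent of $w(\ell)$. A change of $w(\ell)$ then changes $y$ by a multiple of $t$. By Lemma \ref{path}(iii), the map $w(\ell)\mapsto x(\ell)$ is injective when $L\le1/2$, which proves (ii). When $L<1/2$, its inverse is $(1-L)/(1-2L)$-Lipschitz by Lemma \ref{path}(ii). This proves the bound in (i).

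Next let $0<\lambda\le1/2$ with $\lambda<L$, and take a compact set $\cC$ with $P(w\in\cC)\ge1-\delta$. Apply Proposition \ref{build} with a constant between $\lambda$ and $L$, and then Lemma \ref{clock}. We get $f$ and $\varphi^*$ with $\varphi^*(0)=f(\varphi^*)=0$ and
\[
x(\ell)=\frac{1-2\lambda}{1-\lambda}\,w(\ell)\qquad\text{on }\{w\in\cC\}.
\]
The choice $\lambda=1/2$ proves (iii).

For $0<L<1/2$ and any $r>0$, the supremum of the density in this example is at least
\[
\frac{1-\lambda}{1-2\lambda}\cdot\frac{P(|w(\ell)|\le r)-\delta}{2r}.
\]
Letting $\delta\to0$, then $r\to0$, and then $\lambda\uparrow L$ shows that (i) is sharp. For $L=0$, take $f=0$.
\end{proof}

\section{\textbf{Conclusion}}

For orders $1/2<\gamma\le1$, a surjective control operator, and additive noise that is nonzero at the final time, a contractive neutral term with constant $L$ can make \eqref{sys} null controllable exactly when $L>1/2$. For $L<1/2$, approaching a deterministic state at which the final noise is nonzero has at least logarithmic cost, also for multiplicative noise.

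Two questions remain open. The first is the case $L=1/2$ with multiplicative noise. The second is whether Theorem \ref{pos}(b) can hold for a smooth history, since our time-independent example uses a cusp in the history.

\end{document}
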